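# Generalized Nash games with a ⋆-nonexpansive constraint mapping

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extragradient-type method of Van, Strodiot, Nguyen and Vuong for nonmonotone quasi-equilibrium problems requires a ⋆-nonexpansive constraint mapping $K$. We ask which finite dimensional generalized Nash games have this property. When the feasible set $C$ has an interior point, we prove that the constraints must be shared, and that each tangent inequality of $C$ involves either one player or two players with equal weights. If, in addition, the constraints of each player define a closed convex set of strategy profiles, we obtain a characterization. On the product of the effective strategy sets, $K$ is ⋆-nonexpansive if and only if $x\mapsto P_{K(x)}x$ is the reflection in $C$, and if and only if the game is an orthogonal network of balanced two-player constraints. Without the convexity assumption, we determine the compact full-dimensional feasible sets that occur for three scalar players.

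**Keywords:** Quasi-equilibrium problem; Generalized Nash game; ⋆-nonexpansive mapping; Shared constraints; Reflection

## 1 Introduction

The purpose of this paper is to identify the generalized Nash games whose constraint mapping $K$ is ⋆-nonexpansive, which means that $x\mapsto P_{K(x)}x$ is nonexpansive.

In a generalized Nash game, the strategies available to a player depend on the choices of the others [2, 3]. Such games are a principal motivation for quasi-equilibrium problems. Van, Strodiot, Nguyen and Vuong [1] solved these problems without monotonicity of the bifunction. They assume that $K$ is lower semicontinuous and ⋆-nonexpansive, and that some fixed point of $K$ solves a Minty problem. Later work uses the weaker requirement of quasi-nonexpansiveness [6]. However, the only example in [1] is $K(x)=B(0,\|x\|/2)$, which does not come from a game with several players.

Sufficient conditions are known for related hypotheses. Nesterov and Scrimali [7] verify a Lipschitz condition on the projections for translated sets. Kanzow [8] gives classes of constraints with tractable penalized subproblems, and Kanzow and Steck [9] derive the continuity of $K$ from a constraint qualification. The fixed points of ⋆-nonexpansive mappings are studied in [5]. We know of no earlier description of the games to which these mappings correspond.

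Our results are the following. In the first two, the feasible set $C$ is assumed to have an interior point.

1. Quasi-nonexpansiveness forces the constraints to be shared at feasible profiles, as in the games of Rosen [4]. Every tangent inequality of $C$ is private, or involves exactly two players with equal weights (Theorem 3.2). This excludes, for instance, a facet-defining capacity constraint common to three players.

2. Suppose that each player's constraints define a closed convex set of profiles, as linear constraints do. Then, on the product of the effective strategy sets, quasi-nonexpansiveness and ⋆-nonexpansiveness are both equivalent to the identity $P_{K(x)}x=2P_Cx-x$. They are also equivalent to a decomposition into two-player constraints (Theorem 3.7). This is the main result.

3. Without that convexity, other mappings appear. For three scalar players, every compact full-dimensional set allowed by the first result does occur (Theorem 4.3).

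The proof of the main result has two stages. We first compute $P_{K(x)}x$ along the normals at smooth boundary points of $C$, which determines the structure of the normal cones. We then separate the two-player constraints by correcting the players one at a time.

Sect. 2 contains the notation and three lemmas, and the characterization is proved in Sect. 3. Sect. 4 gives explicit forms, examples and the three-player theorem.

## 2 Preliminaries and useful lemmas

Let $N\ge2$, let $\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_N}$ carry the Euclidean norm, and let $X=X_1\times\dots\times X_N$ be nonempty, closed and convex. We write $x=(x_i,x_{-i})$. The *support* of a vector is the set of indices of its nonzero blocks, and $x^{[i]}=(-x_i,x_{-i})$.

A *Nash mapping* is a mapping
$$K(x)=K_1(x_{-1})\times\dots\times K_N(x_{-N}),\qquad x\in X,$$
where each $K_i(x_{-i})$ is a nonempty closed convex subset of $X_i$. The values need not be bounded. We set
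$$Tx=P_{K(x)}x,\qquad G_i=\{x\in X\mid x_i\in K_i(x_{-i})\},\qquad C=Fix(K)=\bigcap_iG_i .$$
Thus $T_ix=P_{K_i(x_{-i})}x_i$ and $(T_ix,x_{-i})\in G_i$. For a bifunction $f$, problem $QE(f,K)$ asks for $x\in C$ with $f(x,y)\ge0$ for all $y\in K(x)$.

The *effective strategy set* $Y_i$ is the closed convex hull of the union of the values of $K_i$. Put $Y=\prod_iY_i$ and $\Omega=\operatorname{int}Y$. Since $C\subseteq Y\subseteq X$ and $K(x)\subseteq Y$, restricting $K$ to $Y$ does not change $QE(f,K)$.

The mapping $K$ is *⋆-nonexpansive on $Y$* if $T$ is nonexpansive on $Y$. This holds in particular under Assumption (A4) of [1]. It is *quasi-nonexpansive on $Y$* if $C\neq\emptyset$ and
$$\|Tx-p\|\le\|x-p\|\qquad\text{for all }x\in Y,\ p\in C. \tag{1}$$
In that case $C$ is closed and convex, because
$$C=Y\cap\bigcap_{x\in Y}\{p\mid \|p-Tx\|\le\|p-x\|\}. \tag{2}$$

The following conditions will be used where indicated.

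**Assumption (G)**

(G1) The set $C$ has nonempty interior.

(G2) Each $G_i$ is closed and convex.

A boundary point $p$ of a closed convex set $C$ is *smooth* if the normal cone $\mathcal N_C(p)$ is a ray. If $\nu$ is the unit normal at $p$, we call $\{x\mid\langle\nu,x-p\rangle\le0\}$ a *tangent half-space*.

**Lemma 2.1** ([10], Theorem 18.8, and Corollary 23.7.1 and Theorems 25.1 and 25.6 applied to a gauge) *Let $C$ be closed and convex with nonempty interior.*

*(i) $C$ is the intersection of its tangent half-spaces.*

*(ii) At a boundary point $p$, $\mathcal N_C(p)$ is the convex cone generated by the limits of unit normals at smooth points tending to $p$.*

*(iii) If $p$ is smooth with normal $\nu$ and $\langle\nu,d\rangle<0$, then $p+td\in C$ for small $t>0$.*

The *residual* of a nonempty closed convex set $D$ is $r=I-P_D$. It is the gradient of $\frac12d(\cdot,D)^2$ and satisfies $\|r(x)-r(y)\|^2\le\langle r(x)-r(y),x-y\rangle$; see [11].

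**Lemma 2.2** *Let $D_1,\dots,D_m$ be nonempty closed convex subsets of a convex set $E$, whose residuals $r^1,\dots,r^m$ are pairwise orthogonal at each point of $E$. Then, for $x\in E$, the projection of $x$ onto $\bigcap_kD_k$ is $x-\sum_kr^k(x)$.*

*Proof.* Let $y=x-sr^k(x)\in E$ with $0\le s<1$. Then $r^k(y)=(1-s)r^k(x)$. For $l\ne k$, both $r^l(x)$ and $r^l(y)$ are therefore orthogonal to $x-y$, so $r^l(y)=r^l(x)$. By continuity this also holds for $s=1$.

Hence projecting onto $D_k$ cancels $r^k$ and preserves the other residuals. After $m$ projections we reach $q=x-\sum_kr^k(x)\in\bigcap_kD_k$. For $c$ in this intersection,
$$\langle x-q,c-q\rangle=\sum_k\langle r^k(x),c-P_{D_k}x\rangle\le0 .\qquad\square$$

**Lemma 2.3** *Let $E_1,E_2$ be closed convex sets and let $D\subseteq E_1\times E_2$ be nonempty, closed and convex. Suppose that its residual $r=(r_1,r_2)$ satisfies $\|r_1\|=\|r_2\|$ on $E_1\times E_2$. Then, for $(x,y)\in E_1\times E_2$, the section $D(y)=\{b\mid(b,y)\in D\}$ is nonempty and $P_{D(y)}x=x-2r_1(x,y)$.*

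*Proof.* Put $u=r_1(x,y)$ and solve the Lipschitz equation $\xi'=-r_1(\xi,y)$, $\xi(0)=x$. We have
$$\xi(t)=e^{-t}x+\int_0^te^{s-t}\big(P_D(\xi(s),y)\big)_1\,ds\in E_1 .$$
Along this curve $(\|r\|^2)'=-2\|r_1\|^2=-\|r\|^2$, so $\|\xi'(t)\|=e^{-t/2}\|u\|$. Thus $\xi(t)$ converges to a point $a\in D(y)$ with $\|x-a\|\le2\|u\|$.

For every $b\in D(y)$, the projection inequality for $D$ gives
$$\langle u,x-b\rangle\ge\|r(x,y)\|^2=2\|u\|^2.$$
Taking $b=a$ shows that $a=x-2u$. The same inequality then reads $\langle x-a,b-a\rangle\le0$. $\square$

## 3 A Characterization

We begin with a result that needs neither (G1) nor (G2). Let $C_i(x_{-i})=\{y_i\mid(y_i,x_{-i})\in C\}$.

**Proposition 3.1** *If (1) holds, then $K_i(x_{-i})=C_i(x_{-i})$ whenever $C_i(x_{-i})$ is nonempty.*

*Proof.* The inclusion $C_i(x_{-i})\subseteq K_i(x_{-i})$ is clear. Let $p=(p_i,x_{-i})\in C$, $y_i\in K_i(x_{-i})$ and $z=(y_i,x_{-i})\in Y$. Since $T_iz=y_i$, inequality (1) gives
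$$\|y_i-p_i\|^2+\|T_{-i}z-x_{-i}\|^2\le\|y_i-p_i\|^2 .$$
Hence $Tz=z$. $\square$

**Theorem 3.2** *Let $K$ be a Nash mapping that is quasi-nonexpansive on $Y$ and satisfies (G1). Then the unit normal $\nu$ at a smooth boundary point of $C$ has either one nonzero block, or exactly two, of equal norm. Consequently, $C$ is defined by private constraints and by inequalities*
$$\langle u,x_i\rangle+\langle v,x_j\rangle\le c,\qquad i\ne j,\quad\|u\|=\|v\|=1 .$$

*Proof.* Let $p$ be the smooth point, and suppose that the support $I$ of $\nu$ has $m\ge2$ elements. Then $p\in\Omega$, since otherwise $Y$, and hence $C$, would have a normal at $p$ with a single nonzero block.

Let $z=p+t\nu\in Y$ with $t>0$ small, and let $i\in I$. For large $\lambda$, the vector $d=(-\lambda\nu_i,\nu_{-i})$ satisfies $\langle\nu,d\rangle<0$. Lemma 2.1 (iii) thus shows that $C_i(z_{-i})\neq\emptyset$. By Proposition 3.1, the point $(T_iz,z_{-i})$ lies in $C$, and so in the tangent half-space at $p$. This means that
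$$\langle\nu_i,z_i-T_iz\rangle\ge t\qquad(i\in I). \tag{3}$$
Summing over $I$ gives $\langle\nu,p-Tz\rangle\ge(m-1)t$, while $\|p-Tz\|\le t$ by (1). Therefore $m=2$ and
$$T(p+t\nu)=p-t\nu. \tag{4}$$
Now (3) gives $\|\nu_i\|^2\ge\frac12$ for both $i\in I$, so the two norms are equal. The last assertion follows from Lemma 2.1 (i). $\square$

In Propositions 3.3–3.6 we suppose that (1) and Assumption (G) hold. An *$\{i,j\}$-constraint* is a set $\{x\in Y\mid(x_i,x_j)\in B\}$, where $B\subseteq Y_i\times Y_j$ is nonempty, closed and convex. Let $D_{ij}=D_{ji}$ be the intersection of $Y$ with all tangent half-spaces of $C$ whose normal has support $\{i,j\}$. It is an $\{i,j\}$-constraint.

**Proposition 3.3** *We have $G_i\cap Y\subseteq D_{ij}$ for $i\ne j$, and $C=\bigcap_{i<j}D_{ij}$. At a smooth boundary point $p\in\Omega$, the normal has two nonzero blocks, and (4) holds for every $t>0$ with $p+t\nu\in Y$.*

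*Proof.* Let $H$ be the tangent half-space at an arbitrary smooth point $p$, and let $\nu_i\neq0$. For $t>0$, the point $(p_i+t\nu_i,p_{-i})$ is not in $C$, so by Proposition 3.1 it is not in $G_i$. Hence the convex set $G_i$ has a supporting half-space at $p$. This half-space also supports $C$, so it equals $H$, and $G_i\subseteq H$.

This proves $G_i\cap Y\subseteq D_{ij}$. If the support of $\nu$ is $\{i\}$, it also gives $Y\subseteq H$, and so $p\notin\Omega$. The formula for $C$ now follows from Theorem 3.2 and Lemma 2.1 (i). Finally, $G_i\subseteq H$ yields (3), and therefore (4), for every admissible $t$. $\square$

Next we describe the normal cones. Let $\mathcal N_{ij}(p)$ be the cone of those vectors in $\mathcal N_C(p)$ whose support is contained in $\{i,j\}$.

**Proposition 3.4** *Let $p\in C\cap\Omega$. Then $\mathcal N_C(p)$ is the sum of the cones $\mathcal N_{ij}(p)$, these cones are mutually orthogonal, and $\mathcal N_{ij}(p)\subseteq\mathcal N_{D_{ij}}(p)$. Moreover,*
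$$\langle\alpha,\beta\rangle=2\langle\alpha_l,\beta_l\rangle\qquad\text{for }\alpha\in\mathcal N_{ij}(p),\ \beta\in\mathcal N_C(p),\ l\in\{i,j\}. \tag{5}$$

*Proof.* We may assume that $p$ is a boundary point. By Theorem 3.2 and Proposition 3.3, each limit normal in Lemma 2.1 (ii) has exactly two nonzero blocks, both of norm $1/\sqrt2$. Let $M_{ij}$ be the convex cone generated by those with support $\{i,j\}$. Then $\mathcal N_C(p)=\sum_{i<j}M_{ij}$. Passing to the limit in the tangent inequalities gives $M_{ij}\subseteq\mathcal N_{D_{ij}}(p)$.

Let $\beta$ be the limit of unit normals $\nu^k$ at smooth points $p^k\to p$. Fix $t>0$ such that $p^k+t\nu^k\in Y$ for large $k$. For $l\in\{i,j\}$, (4) gives
$$p^k+t(\nu^k)^{[l]}\in G_l\cap Y\subseteq D_{ij}.$$
Hence $p+t\beta^{[l]}\in D_{ij}$, so every $\alpha\in M_{ij}$ satisfies
$$\langle\alpha,\beta\rangle\le2\langle\alpha_l,\beta_l\rangle\qquad(l=i,j).$$
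The sum of these two inequalities is an equality, so both are equalities. By linearity, (5) holds for all $\alpha\in M_{ij}$ and $\beta\in\mathcal N_C(p)$. Choosing $l$ in one pair but not in the other shows that different cones $M_{ij}$ are orthogonal.

It remains to show that $\mathcal N_{ij}(p)=M_{ij}$. Write $\nu\in\mathcal N_{ij}(p)$ as $\sum_{a<b}\nu^{ab}$ with $\nu^{ab}\in M_{ab}$. If $l\in\{a,b\}\setminus\{i,j\}$, then
$$\|\nu^{ab}\|^2=\langle\nu^{ab},\nu\rangle=2\langle\nu^{ab}_l,\nu_l\rangle=0.$$
So $\nu=\nu^{ij}$. $\square$

**Proposition 3.5** *For every $z\in\Omega$, we have $P_Cz\in\Omega$ and $Tz=2P_Cz-z$.*

*Proof.* Let $U=\{z\in\Omega\mid P_Cz\in\Omega\}$. Take $z\in U$, put $p=P_Cz$, and decompose $\nu=z-p=\sum_{a<b}\nu^{ab}$ by Proposition 3.4. Fix $i$ and set $\mu=\sum_{j\ne i}\nu^{ij}$, so that $\mu_i=\nu_i$.

The point $y=(T_iz,z_{-i})$ belongs to every $D_{ij}$ with $j\neq i$, whence $\langle\mu,y-p\rangle\le0$. Together with (5), this gives
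$$\langle\nu_i,z_i-T_iz\rangle\ge\langle\mu,\nu\rangle=2\|\nu_i\|^2 .$$
Summing over $i$, we obtain $\langle\nu,p-Tz\rangle\ge\|\nu\|^2$. Since $\|p-Tz\|\le\|\nu\|$, it follows that $Tz=p-\nu$.

The set $U$ is open and contains $\operatorname{int}C$. If $z\in\Omega$ is a limit of points of $U$, then $2P_Cz-z\in Y$. So $P_Cz$ is the midpoint of a point of $\Omega$ and a point of $Y$, and it lies in $\Omega$. Thus $U$ is also closed in the connected set $\Omega$, and $U=\Omega$. $\square$

Every $z\in\Omega$ therefore has a unique decomposition
$$z-P_Cz=\sum_{a<b}\nu^{ab}(z),\qquad\nu^{ab}(z)=\nu^{ba}(z)\in\mathcal N_{ab}(P_Cz).$$
We now show that each term depends on two players only.

**Proposition 3.6** *For $z\in\Omega$ and $i\ne j$, we have $\nu^{ij}(z)=z-P_{D_{ij}}z$.*

*Proof.* Write $p=P_Cz$, $\nu=z-p$ and $\nu^{ab}=\nu^{ab}(z)$.

(i) *Correcting one player.* Fix $k$ and let $z^s=(z_k-2s\nu_k,z_{-k})$. Since $z_k-2\nu_k=T_kz\in Y_k$, we have $z^s\in\Omega$ for $0\le s<1$. We claim that, for these $s$,
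$$\nu^{ab}(z^s)=\begin{cases}(1-s)\nu^{ab}&\text{if }k\in\{a,b\},\\ \nu^{ab}&\text{otherwise.}\end{cases} \tag{6}$$

Put $\mu=\sum_{b\neq k}\nu^{kb}$ and $d=\mu^{[k]}$, so that $z^s=(p+sd)+(\nu-s\mu)$. By Proposition 3.4, $d$ is orthogonal to every $\nu^{ab}$. If $p+sd\in C$, all the $\nu^{ab}$ are therefore normal to $C$ at this point. Then $P_Cz^s=p+sd$, and (6) holds. So it suffices to prove that $p+d\in C$.

Let $s$ be the largest number in $[0,1]$ with $q=p+sd\in C$, and suppose that $s<1$. Then $q=P_Cz^s\in\Omega$. Let $\alpha=\nu^{kb}$ with $b\ne k$. For small $t>0$, Proposition 3.5 gives $T(q+t\alpha)=q-t\alpha$. Hence
$$q+t\alpha^{[k]}\in G_k\cap Y,\qquad q+t\alpha\in G_l\cap Y\quad(l\ne k,b).$$
The first relation puts $q+t\alpha^{[k]}$ in every $D_{kl}$. A pair $\{l,m\}$ that does not contain $k$ has an element different from $b$, so the second relation gives $q+t\alpha\in D_{lm}$. The two points differ only in block $k$, so $q+t\alpha^{[k]}\in D_{lm}$ as well.

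Thus $q+t\alpha^{[k]}\in C$. Averaging over $b$ gives $q+\frac{t}{N-1}d\in C$, which contradicts the choice of $s$. This proves (6).

(ii) *Isolating a pair.* Apply (6) successively to all $k\notin\{i,j\}$, with the same $s<1$. We obtain $z'\in\Omega$ with $z'_i=z_i$, $z'_j=z_j$ and $\nu^{ij}(z')=\nu^{ij}$, while $\|\nu^{ab}(z')\|\le(1-s)\|\nu^{ab}\|$ for all other pairs.

As $s\to1$, the blocks $i,j$ of $P_Cz'\in D_{ij}$ converge to those of $y=z-\nu^{ij}$. The other blocks of $y$ are those of $z$, so $y\in D_{ij}$. Finally, $\nu^{ij}$ is normal to $D_{ij}$ at $p$ and orthogonal to $y-p$. It is therefore normal to $D_{ij}$ at $y$, and $y=P_{D_{ij}}z$. $\square$

Combining these propositions with Lemmas 2.2 and 2.3 gives the main result.

**Theorem 3.7** *Let $K$ be a Nash mapping satisfying Assumption (G). The following statements are equivalent.*

*(a) $K$ is ⋆-nonexpansive on $Y$.*

*(b) $K$ is quasi-nonexpansive on $Y$.*

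*(c) There are $\{i,j\}$-constraints $D_{ij}=D_{ji}$ with $G_i\cap Y=\bigcap_{j\ne i}D_{ij}$ for every $i$, whose residuals $r^{ij}$ are balanced and orthogonal:*
$$\|r^{ij}_i(x)\|=\|r^{ij}_j(x)\|,\qquad\langle r^{ij}_i(x),r^{ik}_i(x)\rangle=0 \tag{7}$$
*for all $x\in Y$, all $i\ne j$ and all $k\notin\{i,j\}$.*

*(d) $P_{K(x)}x=2P_Cx-x$ for all $x\in Y$.*

*Proof.* (a)⇒(b) is immediate.

(b)⇒(c). Take the sets $D_{ij}$ defined above. Propositions 3.4 and 3.6 give (7) on $\Omega$, and by continuity on $Y$. If $z$ is an interior point of $\bigcap_{j\neq i}D_{ij}$, then $z\in\Omega$ and $\nu^{ij}(z)=0$ for all $j\ne i$. Proposition 3.5 gives $T_iz=z_i$, that is, $z\in G_i$. Taking closures, we get $\bigcap_{j\neq i}D_{ij}\subseteq G_i\cap Y$. The reverse inclusion is in Proposition 3.3.

(c)⇒(d). Let $x\in Y$. The set $K_i(x_{-i})$ is the intersection of the sections of the sets $D_{ij}$ at $x_{-i}$. By Lemma 2.3, the residuals of these sections at any $y_i\in Y_i$ are the vectors $2r_i^{ij}(y_i,x_{-i})$, which are pairwise orthogonal. Lemma 2.2 gives
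$$x_i-T_ix=2\sum_{j\ne i}r_i^{ij}(x).$$
On $Y$, the residual $r^{ij}$ has support in $\{i,j\}$, so all the $r^{ij}$ are pairwise orthogonal. A second application of Lemma 2.2 gives $x-P_Cx=\sum_{i<j}r^{ij}(x)$. Hence $x-Tx=2(x-P_Cx)$.

(d)⇒(a). The reflection in a closed convex set is nonexpansive [11]. $\square$

**Remark 1** For two players, (1) implies the reflection formula without Assumption (G), on the product of the two coordinate projections of $C$. For $z$ in this product, Proposition 3.1 puts $(T_1z,z_2)$ and $(z_1,T_2z)$ in $C$. Their midpoint $\frac12(z+Tz)$ is thus in $C$. It is also the projection of $z$ onto the set $\{p\mid\|p-Tz\|\le\|p-z\|\}$, which contains $C$ by (2). So it equals $P_Cz$.

**Remark 2** Suppose that (1) holds and that $f$ satisfies Assumptions (A1) and (A2) of [1]. For $x\in C$ and $y\in K(x)$, Proposition 3.1 shows that $x+(y-x)/N=\frac1N\sum_i(y_i,x_{-i})$ lies in $C$. Since $f(x,\cdot)$ is convex and $f(x,x)=0$, every solution of the ordinary equilibrium problem on $C$ solves $QE(f,K)$, as for Rosen's normalized equilibria [4].

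If $C$ is bounded, one may therefore apply [1, Theorem 3.11] with both $X$ and $K(x)$ replaced by $C$. The Minty inequality is then needed only on $C$, rather than on $X$.

## 4 Special Cases and Examples

Condition (c) becomes explicit for scalar strategies and for games without private constraints.

**Corollary 4.1** *Assume (G), and let $n_i=1$ for all $i$. Then $K$ is ⋆-nonexpansive on $Y$ if and only if there is a finite family of inequalities $\pm x_i\pm x_j\le c$, $i\neq j$, such that*

*(i) for each $i$, the inequalities containing $x_i$ define $G_i\cap Y$ in $Y$;*

*(ii) no point of $Y$ violates two inequalities that have a variable in common.*

*Proof.* For necessity, use the tangent inequalities that define the $D_{ij}$; there is at most one for each pair and sign pattern. For different pairs, (ii) follows from (7). Two inequalities of the same pair with opposite normals cannot both be violated, because $C\neq\emptyset$. Otherwise they read, after renaming and sign changes, $x_i+x_j\le c$ and $x_i-x_j\le c'$. Violating both would give $2x_i>c+c'$, and then $K_j(x_{-j})$ would be empty.

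Conversely, let $z\in Y$ violate one of the inequalities $\langle\alpha,x\rangle\le c$ by the amount $e_\alpha>0$, and let $\alpha_i\ne0$. When $z_i$ moves towards $T_iz$, this inequality becomes tight at $z_i-e_\alpha\alpha_i$. By (ii), the other inequalities containing $x_i$ hold up to that point. Hence $T_iz=z_i-e_\alpha\alpha_i$, and $z-Tz=\sum e_\alpha\alpha$, summed over the violated inequalities.

Each point $z-\frac12e_\alpha\alpha$ lies in $Y$, so it is the projection of $z$ onto $\{x\in Y\mid\langle\alpha,x\rangle\le c\}$. The violated inequalities have disjoint supports, and Lemma 2.2 gives (d). $\square$

**Corollary 4.2** *Assume (G), and let $Y=\mathbb R^n$. Then $K$ is ⋆-nonexpansive if and only if*
$$K_i(x_{-i})=\{y_i\mid L_{ij}y_i+L_{ji}x_j\in Z_{ij}\ \text{ for all }j\ne i\},$$
*where the sets $Z_{ij}=Z_{ji}$ are closed and convex and, for each $i$, the rows of all the matrices $L_{ij}$, $j\neq i$, together form an orthonormal family. Matrices with no rows are allowed.*

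*Proof.* If $L_{ij}$ and $L_{ji}$ have orthonormal rows, the residual of the constraint $L_{ij}x_i+L_{ji}x_j\in Z_{ij}$ satisfies
$$r_i^{ij}(x)=\tfrac12L_{ij}^T(I-P_{Z_{ij}})(L_{ij}x_i+L_{ji}x_j). \tag{8}$$
This gives (7), and hence sufficiency.

Conversely, assume (c). The range of $r^{ij}$ is the domain of the subdifferential of the support function of $D_{ij}$, so its closure is a convex cone ([10], Theorem 23.4). The quadratic form $\|\nu_i\|^2-\|\nu_j\|^2$ vanishes on this cone, and therefore on its span $V$.

Take an orthogonal basis of $V$, with vectors of norm $\sqrt2$, as the rows of $(L_{ij}\ \ L_{ji})$. By polarization, both matrices have orthonormal rows. The set $D_{ij}$ is invariant under translations in $V^\perp$, so it has the stated form. For $x_i=0$ and varying $x_j$, the vectors (8) span the row space of $L_{ij}$. Since $x_j$ and $x_k$ vary independently, (7) gives $L_{ij}L_{ik}^T=0$. $\square$

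**Example 1** Harker's game [3], with $x\in[0,10]^2$ and $x_1+x_2\le15$, is ⋆-nonexpansive by Corollary 4.1. By Theorem 3.2, no game with scalar players is ⋆-nonexpansive if $x_1+2x_2\le c$ or $x_1+x_2+x_3\le c$ defines a facet of its full-dimensional feasible set.

Curved constraints are possible. Let $A,B$ be nonempty closed convex sets and $\rho>0$, and let two players share the constraint
$$e(x):=d_A(x_1)+d_B(x_2)-\rho\le0$$
on $X=\{d_A\le\rho\}\times\{d_B\le\rho\}$, where $d_A,d_B$ are the distance functions. Where $e>0$, the residual is $\frac e2(\nabla d_A,\nabla d_B)$, so (7) holds.

**Example 2** For $N\ge3$, neither part of Assumption (G) can be removed from Theorem 3.7. On $[0,1]^N$, the mapping $K_i(x_{-i})=\{x_{i+1}\}$, with indices modulo $N$, satisfies (G2). Here $T$ is a cyclic shift, which is an isometry but not the reflection in the diagonal $C$.

Next, let $s_1\le\dots\le s_{N-1}$ be the sorted entries of $x_{-i}$, put $s_0=0$ and $s_N=1$, and define $K_i(x_{-i})=[s_{i-1},s_i]$. Then $Tx$ is the increasing rearrangement of $x$, which is nonexpansive by the rearrangement inequality. The set $C=\{0\le x_1\le\dots\le x_N\le1\}$ satisfies (G1). But for $x=(1,\dots,1,0)$, the last entry of $2P_Cx-x$ is $2(N-1)/N>1$, so (d) fails.

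When (G2) is dropped, Theorem 3.2 is sharp for three scalar players. The cyclic coupling in the proof is modelled on the three-port circulator of network theory [12].

**Theorem 4.3** *Let $C\subset\mathbb R^3$ be compact and convex with nonempty interior. Then $C$ is the fixed point set of a ⋆-nonexpansive Nash mapping with three scalar players if and only if it is defined by inequalities $\pm x_i\le c$ and $\pm x_i\pm x_j\le c$. The mapping can be chosen continuous with compact values, so that Assumptions (A3) and (A4) of [1] hold.*

*Proof.* Necessity follows from Theorem 3.2. For sufficiency, take indices modulo 3. Let $X_i$ be the projection of $C$ on coordinate $i$, and $B_i$ its projection on coordinates $(i,i+1)$. Then
$$C=\{x\mid(x_i,x_{i+1})\in B_i,\ i=1,2,3\}.$$
By Fourier–Motzkin elimination, $B_i$ is defined by inequalities of the same type as $C$. Its sections
$$I_i(t)=\{s\mid(s,t)\in B_i\},\qquad J_{i+1}(s)=\{t\mid(s,t)\in B_i\}$$
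are nonempty for $t\in X_{i+1}$ and $s\in X_i$, and their endpoints are 1-Lipschitz. As in the proof of Corollary 4.1, nonemptiness of the sections implies condition (ii) of that corollary for $B_i$. Therefore
$$R_i(s,t)=\big(P_{I_i(t)}s,\ P_{J_{i+1}(s)}t\big)$$
is nonexpansive on $X_i\times X_{i+1}$.

For $x\in X=X_1\times X_2\times X_3$, consider the system
$$(w_i,y_{i+1})=R_i(x_i,w_{i+1}),\qquad i=1,2,3, \tag{9}$$
in the unknowns $w,y\in X$. Suppose that $(w,y)$ and $(w',y')$ solve it for $x$ and $x'$. Adding the three squared inequalities for the $R_i$ and cancelling $\|w-w'\|^2$ gives $\|y-y'\|\le\|x-x'\|$. Once (9) is shown to be solvable, it thus defines a nonexpansive mapping $Sx=y$.

Fix $x_2,x_3$. For $s\in X_1$, set
$$w_3(s)=P_{I_3(s)}x_3,\qquad w_2(s)=P_{I_2(w_3(s))}x_2,\qquad[l(s),u(s)]=I_1(w_2(s)).$$
The functions $l,u:X_1\to X_1$ are 1-Lipschitz, so $s-l(s)$ and $s-u(s)$ are nondecreasing. Hence $W=\{s\in X_1\mid l(s)\le s\le u(s)\}$ is a closed interval. It is nonempty because it contains a fixed point of $u$.

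Put $w_1=P_Wx_1$. If $x_1>w_1$, then $w_1=\max W$ and $s>u(s)$ on $]w_1,x_1]$, so $u(w_1)=w_1$. Similarly, $x_1<w_1$ gives $l(w_1)=w_1$. In all cases $w_1=P_{[l(w_1),u(w_1)]}x_1$. Thus $w=(w_1,w_2(w_1),w_3(w_1))$ yields a solution of (9), and
$$S_1x=P_{J_1(x_3)}P_Wx_1 .$$
A composition of two projections onto compact intervals is the projection onto its range, and neither interval depends on $x_1$. So $S_1x=P_{K_1(x_{-1})}x_1$, where
$$K_1(x_{-1})=\big[S_1(\min X_1,x_{-1}),\ S_1(\max X_1,x_{-1})\big].$$
The same argument applies to players 2 and 3, and gives a continuous Nash mapping with $T=S$.

Finally, if $x\in C$, then $w=y=x$ solves (9). If $Sx=x$, then $x_{i+1}\in J_{i+1}(x_i)$ for each $i$, so $x\in C$. $\square$

## 5 Conclusions

Under Assumption (G), we have characterized the generalized Nash games that are ⋆-nonexpansive on the product of their effective strategy sets. Their coupling constraints are bilateral, balanced and mutually orthogonal, and the simultaneous projections of the players produce the reflection in the feasible set. Weakening the hypothesis to quasi-nonexpansiveness adds no game to this class. Projection methods for games in which three or more players share a resource therefore call for a different hypothesis.

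Two cases are not settled here. We have not classified the games with three or more players whose feasible set has empty interior. Without (G2), we do not know whether Theorem 4.3 extends to four or more scalar players, or what replaces it for vector strategies.
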